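# Difference-in-Differences with Sample Selection: Identification from Non-Parallel Response Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences (DiD) when outcomes are observed for an endogenously selected sample and no external instrument is available. Each group follows its own threshold-crossing selection model, with an unknown error distribution that is stable over time, and latent untreated outcomes share a common time effect. For any staggered design, we characterize the sharp identified set for the effect on treated respondents, and for the overall effect on the treated when that effect is constant. Under tail and nondegeneracy conditions, the width of the set is of the order of a shortest-path distance computed from response rates alone, up to a tail term when effects are heterogeneous. We then take two groups and $T$ pre-treatment periods, with response rates that range over the post-treatment values and depart from exact comovement by random shocks of size $\delta$. When the post-treatment rates break this comovement, the width has exact order $1/(1+\delta T)+(\log T)/T$. It therefore vanishes if and only if $\delta T\to\infty$. Finally, we give a finite-sample confidence interval for quantile effects that is also valid in the changes-in-changes model. In the two-group design with $n$ observations per cell and a local density condition, its length is of order $1/(\delta\min\{T,\sqrt n\})$, up to logarithms, once this quantity is small. No uniformly valid interval improves on this rate by more than logarithmic factors.

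## 1 Introduction

Wages are recorded only for workers, and survey outcomes only for respondents. When a policy changes who is observed, a DiD comparison mixes its effect with a change in composition. Rathnayake, Negi, Bartalotti and Zhao (2024, henceforth RNBZ) and Shin (2024) address this problem by combining DiD with the trimming bounds of Lee (2009). Their bounds concern always-observed units and rest on assumptions that tie the treated group's counterfactual response to the control group's. RNBZ show that these bounds always contain the uncorrected DiD estimand. Their bounds for the overall average treatment effect on the treated (ATT) also need bounded outcomes, and are wide in both of their applications.

This paper asks when the DiD design itself contains enough information to remove the selection bias. We use a nonparametric selection model in which every group has its own time-invariant joint distribution of outcome and selection errors. Fixed effects may enter both equations and be correlated with treatment. Response rates may vary freely over groups and periods.

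In this model, a group with the same response rate in two periods has the same selection bias in both, so it reveals the time effect between them. Another group can then carry the comparison to a third period. If the groups' response rates do not move in step, such comparisons form chains that reach combinations of rates never seen before treatment.

Our first contribution is to show that these chains determine how much can be learned. We characterize the sharp identified set in an arbitrary staggered design (Theorem 1). We then define the *response distance* $d$ as the smallest total mismatch in response rates along a chain. Under a tail condition and a nondegeneracy condition, the identified set for a constant effect has width of exact order $d$ (Theorem 2). With arbitrary effect heterogeneity, the same holds for the effect on treated respondents, up to a tail term, provided the treated group has had an equal or higher response rate while untreated. The constants do not depend on the number of groups or periods.

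Our second contribution is the exact rate at which a long pre-treatment period removes the ambiguity (Theorem 3). Suppose two groups' response rates follow a common cycle that covers their post-treatment values, plus group-specific shocks of size $\delta$. Suppose also that the post-treatment rates lie off the common cycle. Under the conditions of Theorem 2, the width has exact order

$$
\frac1{1+\delta T}+\frac{\log T}{T}.
$$

Exactly parallel response rates leave the effect unidentified for every $T$. Departures of any order above $1/T$ identify it in the limit. No response rate needs to approach one.

Our third contribution is inference. We construct a confidence interval for quantile effects with finite-sample coverage in every design (Theorem 4). It allows time effects to be arbitrary increasing transformations. In the two-group design, under a local density condition and outside a logarithmic neighborhood of the weakly identified regime, its length is minimax optimal up to logarithms (Theorem 5).

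These results use assumptions that are not nested with those of RNBZ. We drop all restrictions linking response across groups. In exchange, we require a common trend for the whole latent distribution and a selection rule that changes only through its threshold. Group-by-period variation in the threshold acts as an excluded variable, and parallel trends is the assumption that excludes it.

The closest antecedent of this idea is Blundell, Duncan and Meghir (1998), who add a normal selection correction based on cell participation rates to a grouped DiD regression. Differencing at equal selection probabilities is due to Ahn and Powell (1993) and, in panels, Kyriazidou (1997). Those papers, like Das, Newey and Vella (2003), rely on continuous excluded regressors. A DiD design supplies finitely many response rates, which typically never coincide. The ordering of distributions in Theorem 1 is the restriction used by Honoré and Hu (2020) in a cross-section, applied here within each group. Botosaru and Muris (2023) also bound counterfactuals using other periods with higher or lower indices. What is new here is the equivalence between identification and a network distance, and the rates that follow from it.

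Other treatments of missing outcomes in DiD use different information. Ghanem et al. (2024) assume that unobservables are stable conditional on realized response. Viviens (2026) bounds effects for always-observed units under changes-in-changes. Shin (2024) obtains point identification with an instrument, and Li and Mu (2026) with a shadow variable. Bellégo, Benatia and Dortet-Bernadet (2023) chain short differences under missing-at-random conditions.

Our proofs borrow several ideas. Alternating paths appear in Diliberto and Straus (1951), and related iteration arguments in D'Haultfœuille and Février (2015) and Torgovitsky (2015). The exploration of a random network follows the approach of Bollobás and Chung (1988) and Janson (1999). The statistical lower bound uses moment matching, as in Cai and Low (2011).

Section 2 presents the model and Section 3 an example. Section 4 studies identification, Section 5 studies inference, and Section 6 concludes. Proofs are in the Appendix.

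## 2 Model Framework

There are finitely many groups $g$ and periods $t$. A unit belongs to group $G$ and has latent potential outcomes $Y_t^*(0)$ and $Y_t^*(1)$. Treatment is assigned to group-period cells, and $\mathcal U$ is the set of untreated cells. There is no anticipation, so the realized latent outcome $Y_t^*$ equals $Y_t^*(0)$ in these cells.

We observe a selection indicator $S_t$ and $Y_t=S_tY_t^*$, in a panel or in repeated cross-sections. The response rates are

$$
p_{gt}=\mathbb P[S_t=1\mid G=g]\ge\underline p>0 .
$$

Fix a treated target cell $(g^*,t^*)$ and write $p^*=p_{g^*t^*}$.

**Assumption 1 (Stable selection).** For each $g$ there is a distribution $Q_g$ on $\mathbb R\times[0,1]$, with uniform second marginal, such that $(U_t,V_t)\mid G=g\sim Q_g$ for all $t$. In untreated cells and in the target cell, $S_t=\mathbb 1\{V_t\le p_{gt}\}$.

**Assumption 2 (Parallel trends in latent outcomes).** $Y_t^*(0)=\lambda_t+U_t$ for constants $\lambda_t$.

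For example, let

$$
Y_{it}^*(0)=\alpha_i+\lambda_t+\varepsilon_{it},\qquad S_{it}=\mathbb 1\{b_i+v_{it}\le c_{G_it}\}.
$$

Both assumptions hold if, within each group, $(\alpha_i,b_i,\varepsilon_{it},v_{it})$ has the same law in every period and $b_i+v_{it}$ is continuously distributed. Serial correlation and dependence between the equations are unrestricted. Treatment may move the threshold in either direction. What Assumption 1 rules out is a shock or policy that changes the relation between latent outcomes and the order in which units enter the sample.

The parameters of interest are the effect on treated respondents and the overall ATT:

$$
\tau_O=\mathbb E[Y_{t^*}^*(1)-Y_{t^*}^*(0)\mid G=g^*,S_{t^*}=1],\qquad
\tau=\mathbb E[Y_{t^*}^*(1)-Y_{t^*}^*(0)\mid G=g^*].
$$

Means are assumed finite whenever they are used. Our results for $\tau_O$ place no other restriction on treated outcomes. If gains are mean independent of response, then $\tau=\tau_O$ and those results apply to $\tau$. We also consider the classical constant-effect model.

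**Assumption 3 (Constant effect).** In group $g^*$, $Y_{t^*}^*(1)=Y_{t^*}^*(0)+\tau$.

Let $\Theta_O$ be the identified set for $\tau_O$ under Assumptions 1–2. Let $\Theta$ be the identified set for $\tau$ under Assumptions 1–3. The *width* of a set is its diameter.

## 3 What Do Non-Parallel Response Rates Reveal?

Let $\mu_g(p)=\mathbb E[U_t\mid V_t\le p,G=g]$. The mean among respondents is $\lambda_t+\mu_g(p_{gt})$ in an untreated cell, and $\lambda_{t^*}+\mu_{g^*}(p^*)+\tau_O$ in the target cell.

Take a control group $0$ and a treated group $1$, and let $\Gamma_t$ be the treated-minus-control difference in respondent means. DiD with base period $s$ gives

$$
\Gamma_{t^*}-\Gamma_s=\tau_O+[\mu_1(p^*)-\mu_1(p_{1s})]-[\mu_0(p_{0t^*})-\mu_0(p_{0s})].
$$

Both brackets vanish if period $s$ reproduces both post-treatment rates. In Table 1 no period does.

**Table 1.** An example with $\tau_O=0$, $\lambda_t=0$, $\mu_0(p)=1-p$ and $\mu_1(p)=2(1-p)$.

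| Period | 1 | 2 | 3 | 4 (post) |
|---|---|---|---|---|
| $p_{0t}$ | 0.65 | 0.65 | 0.50 | 0.50 |
| $p_{1t}$ | 0.70 | 0.60 | 0.60 | 0.70 |
| $\Gamma_t$ | 0.25 | 0.45 | 0.30 | 0.10 |

The three DiD estimands are $-0.15$, $-0.35$ and $-0.20$. Yet with these response rates,

$$
\tau_O=(\Gamma_4-\Gamma_1)-(\Gamma_3-\Gamma_2)
$$

for all functions $\mu_0$ and $\mu_1$, because every selection term appears twice with opposite signs. The pre-trend between periods 2 and 3 measures the bias of the comparison between periods 1 and 4. The effect is point identified, and all three DiD estimands lie outside the identified set.

## 4 Identification of the ATT

### 4.1 The Sharp Identified Set

For candidate time effects $\ell=(\ell_t)$ and an untreated cell, define the measure

$$
\nu^\ell_{gt}(A)=\mathbb P[S_t=1,\ Y_t-\ell_t\in A\mid G=g].
$$

Let $\nu^*$ be a measure on $\mathbb R$ with mass $p^*$. Call $(\ell,\nu^*)$ *ordered* if, for each $g$, the measures $\nu^\ell_{gt}$ with $(g,t)\in\mathcal U$, together with $\nu^*$ when $g=g^*$, are totally ordered by setwise inequality.

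**Theorem 1 (Sharp identified sets).** *Under Assumptions 1–2, $\Theta_O$ is the set of values*

$$
\mathbb E[Y_{t^*}\mid G=g^*,S_{t^*}=1]-\ell_{t^*}-\frac1{p^*}\int u\,d\nu^*(u)
$$

*over ordered pairs $(\ell,\nu^*)$ in which $\nu^*$ has a finite mean. Under Assumptions 1–3, $\tau'\in\Theta$ if and only if, for some $\ell$, the pair $(\ell,\nu^*)$ is ordered with*

$$
\nu^*(A)=\mathbb P[S_{t^*}=1,\ Y_{t^*}-\ell_{t^*}-\tau'\in A\mid G=g^*].
$$

*Both sets are the same for panel data and for repeated cross-sections.*

The proof is in Appendix A.1. The existence of an ordered pair is a testable restriction.

### 4.2 The Response Distance

A *chain* consists of periods $t_1,\dots,t_k,t_{k+1}=t^*$ and groups $g_1,\dots,g_k$ such that $(g^*,t_1)$ and all the cells $(g_j,t_j)$ and $(g_j,t_{j+1})$ are untreated. Its $k+1$ *links* have gaps

$$
\Delta_0=|p^*-p_{g^*t_1}|,\qquad \Delta_j=|p_{g_jt_j}-p_{g_jt_{j+1}}|,\quad j=1,\dots,k.
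$$

We assume that a chain exists, as it does whenever a two-by-two DiD comparison is available. For $r\ge0$ define

$$
d(r)=\min_{\text{chains}}\ \sum_{j=0}^k(\Delta_j+r),\qquad d=d(0).
$$

Computing $d(r)$ is a shortest-path problem that uses no outcome data. In Table 1, $d=0$.

The next two conditions describe the true distribution. They are not imposed on the alternatives that define the identified sets.

**Condition R1 (Tails).** There are constants $a_g$ and $\sigma>0$ such that $\mathbb E[\exp(|U_t-a_g|/\sigma)\mid G=g]\le2$ for all $g$.

**Condition R2 (Nondegeneracy).** The measures $Q_g(\cdot\times[0,p])$ have densities $f_g(\cdot,p)$. For some $\eta>0$,

$$
f_g(u+e,p)\le f_g(u,p')\quad\text{for all } g,u,\ \text{ whenever }\underline p\le p\le p'\le1\text{ and }|e|\le\eta(p'-p).
$$

Condition R2 excludes cases in which a support boundary or a very thin tail pins down a location shift. Both conditions hold if $U_t$ is a bounded function of $V_t$ plus independent logistic or Laplace noise (Appendix A.2). Normal errors satisfy R1, which is all that the upper bounds need.

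If group $g^*$ has an untreated cell with response rate at least $p^*$, let

$$
\Delta^+=\min\{p_{g^*t}-p^*:\ (g^*,t)\in\mathcal U,\ p_{g^*t}\ge p^*\}.
$$

**Theorem 2 (Width of the identified set).** *Let Assumptions 1–2 hold, and also Assumption 3 for statements about $\Theta$.*

*(a) Under R1 there is a constant $C$, depending only on $\sigma$ and $\underline p$, such that*

$$
\sup_{\tau'\in\Theta}|\tau'-\tau|\le Cd .
$$

*If $\Delta^+$ is defined, then, with the last term read as zero when $\Delta^+=0$,*

$$
\sup_{\tau'\in\Theta_O}|\tau'-\tau_O|\le C\{d+\Delta^+\log(2/\Delta^+)\}.
$$

*(b) Under R2, $[\tau-\eta d,\tau+\eta d]\subset\Theta$ and $[\tau_O-\eta d,\tau_O+\eta d]\subset\Theta_O$.*

The proof is in Appendix A.2. Under both conditions, a constant effect is point identified if and only if $d=0$. No use of the outcome distributions can improve on the best single chain by more than a constant factor.

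**Remark 1.** With two groups, suppose $p_{1t}-p_{0t}=c$ in every pre-treatment period. Subtracting $c$ from group 1's rates and applying the triangle inequality gives $d\ge|p^*-p_{0t^*}-c|$. The right side is the absolute DiD in response rates, and it does not fall as periods are added.

**Remark 2.** The proof of part (a) uses $p^*$ only as a threshold. It therefore bounds $\mathbb E[Y_{t^*}^*(0)\mid V_{t^*}\le p,G=g^*]$ for other values of $p$, with $d$ and $\Delta^+$ computed at $p$. If the counterfactual response threshold is $p\le p^*$, this is the untreated mean of units observed in period $t^*$ under either treatment. Their treated mean still requires Lee trimming, and $p$ requires a separate assumption.

### 4.3 Identification with Many Pre-Treatment Periods

Consider two groups, pre-treatment periods $1,\dots,T$, and target cell $(1,T+1)$. We now treat the response rates as random. Assumptions 1–2 hold conditionally on them, with $Q_0$ and $Q_1$ fixed. Let $\delta=\delta_T\in(0,1]$ and

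$$
B_\delta=\{(z_0,z_1)\in[0,1]^2:\ |z_1-z_0|\le\delta\}.
$$

**Assumption 4 (Imperfect comovement).** We have $p_{gt}=\Phi_g(z_{gt})$, where $\Phi_g$ is a fixed increasing bi-Lipschitz map from a compact interval $J\supset[0,1]$ into $[\underline p,1]$. The post-treatment indices $z^*=z_{1,T+1}$ and $z^\circ=z_{0,T+1}$ are fixed, distinct points of $(0,1)$. There is a fixed $K\ge1$ such that, for each $t\le T$, the pair $(z_{0t},z_{1t})\in J^2$ has a density conditional on its past that

1. is at least $1/(K\delta)$ on $B_\delta$;
2. is at most $K/\delta$, and vanishes where $|z_1-z_0|>K\delta$.

An example is $z_{gt}=\gamma_t+\delta\xi_{gt}$, with independent $\gamma_t\sim\mathrm{Unif}[-1,2]$ and $\xi_{gt}\sim\mathrm{Unif}[-1,1]$. Here $\gamma_t$ is a common cycle and $\delta$ is the size of group-specific participation shocks. The assumption also permits serial dependence.

Write $X_T\asymp_p x_T$ if both $X_T/x_T$ and its reciprocal are bounded in probability.

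**Theorem 3 (Exact rate of identification).** *Under Assumption 4, as $T\to\infty$,*

$$
d\asymp_p\rho_T:=\frac1{1+\delta T}+\frac{\log T}{T}.
$$

*If $\delta T\to\infty$, then for any sequence $r\ge0$,*

$$
d(r)=O_p\big((T^{-1}+r)(\delta^{-1}+\log T)\big).\tag{1}
$$

*If Assumptions 1–2 and Conditions R1–R2 also hold, the width of $\Theta_O$ is $\asymp_p\rho_T$. So is the width of $\Theta$ under Assumption 3. These widths tend to zero in probability if and only if $\delta T\to\infty$. The upper bounds require neither R2 nor part 2 of Assumption 4.*

The proof is in Appendix A.3. Each link of a good chain has a gap of order $1/T$. About $1/\delta$ links are needed to travel from $z^*$ to the neighborhood of $z^\circ$, and about $\log(\delta T)$ more to arrive precisely.

Long chains are essential. When $\delta\to0$, every pre-treatment period eventually differs from the post-treatment period by a fixed amount in at least one response rate. No matched two-by-two comparison is then available, although the effect is identified in the limit whenever $\delta T\to\infty$. For fixed $\delta$, the case $k=1$ of inequality (4) in the Appendix shows that the best single base period leaves a mismatch of order at least $T^{-1/2}$. Chains reduce this to $(\log T)/T$.

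## 5 Estimation and Inference

Finite-sample inference on a mean requires known tail restrictions, so we work with quantile effects. This also lets us replace additivity with the outcome model of Athey and Imbens (2006).

**Assumption 2′ (Changes-in-changes).** $Y_t^*(0)=h_t(U_t)$, where each $h_t$ is a strictly increasing bijection of $\mathbb R$.

Fix $q\in(0,1)$. Let $y^{(1)}$ and $u_q$ be the $q$-quantiles of $Y_{t^*}^*(1)$ and $U_{t^*}$ among respondents in the target cell. The quantile effect on treated respondents is

$$
\tau_O(q)=y^{(1)}-h_{t^*}(u_q).
$$

It equals the overall ATT under Assumption 3.

### 5.1 A Finite-Sample Confidence Interval

Suppose there are $n$ i.i.d. draws of $(S_t,Y_t)$ in each of $N$ cells, namely the untreated cells and the target cell. Draws may be dependent across cells. For a cell $c=(g,t)$ let

$$
M_c(y)=\mathbb P[S_t=1,\ Y_t\le y\mid G=g].
$$

Hats denote sample analogues, and the subscript $*$ denotes the target cell. Set $\hat M_c(-\infty)=0$ and $\hat M_c(\infty)=\hat p_c$, and define

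$$
r=\sqrt{\frac{\log(2N/\alpha)}{2n}},\qquad
L_c(x)=\inf\{y:\hat M_c(y)\ge x\},\qquad
R_c(x)=\sup\{y:\hat M_c(y)\le x\}.
$$

1. Choose a chain that minimizes $\sum_j(\hat\Delta_j+r)$, and put $b_j=\hat\Delta_j+4r$.
2. Set $\underline y_1=L_{g^*t_1}(q\hat p^*-b_0)$ and $\bar y_1=R_{g^*t_1}(q\hat p^*+b_0)$.
3. For $j=1,\dots,k$, set
$$
\underline y_{j+1}=L_{g_jt_{j+1}}\big(\hat M_{g_jt_j}(\underline y_j)-b_j\big),\qquad
\bar y_{j+1}=R_{g_jt_{j+1}}\big(\hat M_{g_jt_j}(\bar y_j)+b_j\big).
$$
4. Report
$$
\mathrm{CI}=\big[L_*(q\hat p^*-2r)-\bar y_{k+1},\ \ R_*(q\hat p^*+2r)-\underline y_{k+1}\big].
$$

Each step is a changes-in-changes mapping with an allowance for the gap in response rates. Write $H_g(u,p)=Q_g((-\infty,u]\times[0,p])$. The following condition is needed for length only.

**Condition R3 (Local densities).** The distribution of $U_t$ in each group, and the function $M_*$, are continuous. There is $\kappa\in(0,1]$ with the following properties. Within distance $\kappa$ of $u_q$, every $H_g(\cdot,\underline p)$ has difference quotients of at least $\kappa$, and $h_{t^*}$ is $\kappa^{-1}$-Lipschitz. Within distance $\kappa$ of $y^{(1)}$, $M_*$ has difference quotients of at least $\kappa$.

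**Theorem 4 (Coverage and length).** *Under Assumptions 1 and 2′, for every design and every $n$, there is an event of probability at least $1-\alpha$ on which $\tau_O(q)\in\mathrm{CI}$. If R3 holds and $d(r)<\kappa^2/72$, then on the same event $\mathrm{CI}$ has length at most $150\,d(r)/\kappa^2$.*

The proof is in Appendix A.4. It also applies to population quantities with $r=0$. Thus, under R3 and $d<\kappa^2/72$, the identified set for $\tau_O(q)$ has width at most $150\,d/\kappa^2$, even with nonparametric time effects.

**Remark 3.** The proof uses the data only through $\sup_y|\hat M_c(y)-M_c(y)|\le r$. If every population function $M_c$ is within $\epsilon$, in the uniform norm, of those of a structure satisfying the model, replacing $r$ with $r+\epsilon$ gives coverage for that structure's effect.

### 5.2 Optimality

Call an interval *uniformly valid* if it covers $\tau$ with probability at least $1-\alpha$ for every array of response rates and every structure satisfying Assumptions 1–3. Our interval is uniformly valid.

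The lower bound uses the following *benchmark*:

- The pre-treatment index pairs are i.i.d. uniform on $B_\delta$, and $\Phi_g(z)=(1+2z)/4$.
- The post-treatment indices are as in Assumption 4.
- $U_t$ is standard logistic and independent of $V_t$, and $\lambda_t=\tau=0$.
- Cells are sampled independently given the rates.

The benchmark satisfies Assumptions 1–4 and Conditions R1–R3.

**Theorem 5 (Optimal length).** *Fix $\alpha<1/2$ and $\epsilon>0$. Let $n,T\to\infty$ and put $\bar T=\min\{T,\sqrt n\}$.*

*(a) Suppose Assumptions 1, 2′ and 4 hold, R3 holds with fixed $\kappa$, and $\delta\bar T/(\log T)^{3/2}\to\infty$. There is a constant $C$ such that, eventually, with probability at least $1-\alpha-\epsilon$,*

$$
\operatorname{length}(\mathrm{CI})\le\frac{C(\log T)^{3/2}}{\delta\bar T}.
$$

*(b) There is $c>0$ such that, eventually, every uniformly valid interval has length at least*

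$$
\frac{c}{(1+\delta\bar T)(\log T)^2}
$$

*with probability at least $1-2\alpha-\epsilon$ under the benchmark.*

The proof is in Appendix A.5. Periods beyond $\sqrt n$ improve the rate by at most logarithmic factors. Sampling noise hides the fine spacing of the response rates, and the data cannot rule out a spacing under which every chain is long.

## 6 Conclusion

Under a stable threshold model of selection, the precision with which a DiD design identifies a treatment effect is governed by a distance computed from its response rates. Differences in pre-treatment response paths supply the variation needed to separate selection from time effects. In the two-group design studied here, and under our regularity conditions, random differences of any order above $1/T$ suffice, and smaller ones do not.

The approach is credible when group-specific participation shocks do not also shift latent outcomes. Our lower bounds apply to the model as stated. Smoothness assumptions on the dependence between $U_t$ and $V_t$ could give faster rates. The finite-sample interval is conservative, and we have not evaluated its constants in applications.

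## References

Ahn, H. and J. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Bellégo, C., D. Benatia and V. Dortet-Bernadet (2023). The chained difference-in-differences. arXiv:2301.01085.

Blundell, R., A. Duncan and C. Meghir (1998). Estimating labor supply responses using tax reforms. *Econometrica* 66.

Bollobás, B. and F. Chung (1988). The diameter of a cycle plus a random matching. *SIAM Journal on Discrete Mathematics* 1.

Botosaru, I. and C. Muris (2023). Identification of time-varying counterfactual parameters in nonlinear panel models. arXiv:2212.09193.

Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

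Das, M., W. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies* 70.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Diliberto, S. and E. Straus (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics* 1.

Ghanem, D., S. Hirshleifer, D. Kédagni and K. Ortiz-Becerra (2024). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Hille, E., G. Szegő and J. Tamarkin (1937). On some generalizations of a theorem of A. Markoff. *Duke Mathematical Journal* 3.

Honoré, B. and L. Hu (2020). Selection without exclusion. *Econometrica* 88.

Janson, S. (1999). One, two and three times log n/n for paths in a complete graph with random weights. *Combinatorics, Probability and Computing* 8.

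Kyriazidou, E. (1997). Estimation of a panel data sample selection model. *Econometrica* 65.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Li, J. and D. Mu (2026). Semiparametric difference-in-differences estimation with missing not at random data: A shadow variable approach. arXiv:2606.08474.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Rathnayake, G., A. Negi, O. Bartalotti and X. Zhao (2024). Difference-in-differences with sample selection. arXiv:2411.09221.

Shin, S. (2024). Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Viviens, J. (2026). Estimating the intensive margin effect in panel data settings. arXiv:2502.08614.

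## Appendix A: Proofs of Results

### A.1 Proof of Theorem 1

Any structure satisfying the assumptions has $\nu^\lambda_{gt}=Q_g(\cdot\times[0,p_{gt}])$. Together with $\nu^*=Q_{g^*}(\cdot\times[0,p^*])$, this gives an ordered pair that reproduces its effect.

Conversely, take an ordered pair. For group $g$, list its distinct measures as $\nu_1\le\dots\le\nu_m$, with masses $\pi_1<\dots<\pi_m$. Put $\nu_0=0$ and $\pi_0=0$, and define

$$
Q_g=\sum_{j=1}^m(\nu_j-\nu_{j-1})\otimes\mathrm{Unif}(\pi_{j-1},\pi_j]\ +\ (1-\pi_m)\,\mathrm{Dirac}_0\otimes\mathrm{Unif}(\pi_m,1],
$$

omitting the last term if $\pi_m=1$. The second marginal is uniform, and $Q_g(\cdot\times[0,\pi_j])=\nu_j$.

Draw a unit's entire observed history from its observed law. Given that history, draw $(U_t,V_t)$ independently over $t$ as follows.

- In an untreated cell, use the conditional law under $Q_g$ given $\mathbb 1\{V\le p_{gt}\}=S_t$ and $\mathbb 1\{V\le p_{gt}\}(\ell_t+U)=Y_t$.
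- In the target cell, condition on $\mathbb 1\{V\le p^*\}=S_{t^*}$. Under Assumption 3, also condition on $\mathbb 1\{V\le p^*\}(\ell_{t^*}+\tau'+U)=Y_{t^*}$.
- In other cells, draw from $Q_g$.

In each case the conditioning variables have the same law under $Q_g$ as in the data. Hence $(U_t,V_t)\sim Q_g$ for every $t$.

Set $Y_t^*(0)=\ell_t+U_t$. Set $Y_t^*(1)=Y_t$ for treated respondents, and otherwise set it equal to $Y_t^*(0)$ plus the candidate effect. This structure satisfies the assumptions, has the stated effect, and reproduces the joint law of the panel. The condition for an ordered pair involves only cell marginals, which proves the last claim. ∎

### A.2 Proof of Theorem 2

**Lemma A.1.** *Assume R1. Let $\nu=Q_g(\cdot\times[0,p])$ and $\nu'=Q_g(\cdot\times[0,p'])$, where $\underline p\le p\le p'$. If $\nu(A+e)\le\nu'(A)$ for all Borel sets $A$, then $|e|\le C_0(p'-p)$, where $C_0=6R/\underline p$ and $R=\sigma\log(8/\underline p)$.*

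*Proof.* Suppose $e\ne0$ and let $I=(a_g-R,a_g+R]$. By Markov's inequality, $\mathbb P[U_t\notin I\mid G=g]\le\underline p/4$. Thus $\nu(I)\ge3\underline p/4$.

If $|e|\ge2R$, then $I-e$ is disjoint from $I$, and $\nu(I)\le\nu'(I-e)\le\underline p/4$. This is a contradiction, so $|e|<2R$.

Both $\nu'-\nu$ and $\nu'-\nu(\cdot+e)$ are nonnegative measures of mass $p'-p$. Hence $|\nu(A+e)-\nu(A)|\le p'-p$ for every $A$. Taking $A$ to be a half-line shows that every interval $(u,u+|e|]$ has $\nu$-mass at most $p'-p$. At most $4R/|e|$ such intervals cover $I$. Therefore $3\underline p/4\le4R(p'-p)/|e|$. ∎

*Part (a).* Let $(\ell,\nu^*)$ be ordered and put $e_t=\ell_t-\lambda_t$. Then

$$
\nu^\ell_{gt}(A)=Q_g\big((A+e_t)\times[0,p_{gt}]\big).
$$

By Lemma A.1,

$$
|e_s-e_t|\le C_0|p_{gs}-p_{gt}|\quad\text{whenever }(g,s),(g,t)\in\mathcal U.\tag{2}
$$

Under Assumption 3, $\nu^*$ has the same form, with shift $e^*=e_{t^*}+\tau'-\tau$. The lemma gives $|e^*-e_{t_1}|\le C_0\Delta_0$. Summing along a shortest chain yields $|\tau'-\tau|=|e^*-e_{t^*}|\le C_0d$.

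For $\Theta_O$, let period $s$ attain $\Delta^+$. Since $|p_{g^*s}-p_{g^*t_1}|\le\Delta^++\Delta_0$, inequality (2) gives

$$
|e_s-e_{t^*}|\le C_0(d+\Delta^+).
$$

Define $\omega=Q_{g^*}(\cdot\times[0,p^*])$ and $\omega'(A)=\nu^*(A-e_s)$. Both have mass $p^*$ and are dominated by $\bar\omega=Q_{g^*}(\cdot\times[0,p_{g^*s}])$. The candidate counterfactual mean minus the true one is

$$
e_{t^*}-e_s+\frac1{p^*}\int(u-a_{g^*})\,d(\omega'-\omega).
$$

Write $\omega'-\omega=(\bar\omega-\omega)-(\bar\omega-\omega')$. Each measure on the right has mass $\Delta^+$ and is dominated by the law of $U_t$ in group $g^*$. For any such measure $\xi$, Jensen's inequality and R1 give

$$
\int|u-a_{g^*}|\,d\xi\le\sigma\Delta^+\log(2/\Delta^+).
$$

This proves part (a).

*Part (b).* Let $\psi(t)$ be the smaller of $d$ and the least total gap of a sequence of links from period $t$ to $t^*$ through untreated cells. Set $\psi(t^*)=0$. By the triangle inequality and the definition of $d$, for untreated cells,

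$$
|\psi(s)-\psi(t)|\le|p_{gs}-p_{gt}|,\qquad 0\le d-\psi(s)\le|p^*-p_{g^*s}|.
$$

Fix $|x|\le\eta$. Put $\ell_t=\lambda_t+x\psi(t)$, and let $\nu^*$ have density $f_{g^*}(u+xd,p^*)$. The measure $\nu^\ell_{gt}$ has density $f_g(u+x\psi(t),p_{gt})$. The two inequalities above and R2 show that $(\ell,\nu^*)$ is ordered.

We have $\ell_{t^*}=\lambda_{t^*}$, and $\nu^*$ is the true measure shifted by $-xd$. Theorem 1 gives $\tau_O+xd\in\Theta_O$. Under Assumption 3, this $\nu^*$ is exactly the measure associated with $\tau'=\tau+xd$, so $\tau+xd\in\Theta$. ∎

*The example following R2.* Let $U_t=m_g(V_t)+\varepsilon_t$ with $|m_g|\le\bar m$, where $\varepsilon_t$ is independent of $V_t$ and is logistic or Laplace. Condition R1 is immediate. The log density of $\varepsilon_t$ is $L$-Lipschitz for some $L$. The conditional densities of $U_t$ at any two values of $V_t$ therefore have ratio at least $c=e^{-2L\bar m}$. It follows that

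$$
f_g(u,p')\ge\{1+c(p'-p)\}f_g(u,p)\ge e^{c(p'-p)/2}f_g(u,p).
$$

Also $f_g(u+e,p)\le \exp(L|e|)f_g(u,p)$. Thus R2 holds with $\eta=c/(2L)$.

### A.3 Proof of Theorem 3

Represent each group by a copy of the line. Pre-treatment period $t$ is a *bridge* joining $z_{0t}$ on line 0 to $z_{1t}$ on line 1. A chain is a route from $z^*$ on line 1 to $z^\circ$ on line 0 that walks along the lines and crosses bridges. Let $D$ be the least total walking distance. Since the $\Phi_g$ are bi-Lipschitz, $d$ and $D$ agree up to fixed factors.

**Step 1: Lower bound.** Remove loops and merge consecutive walks on the same line. A shortest route then crosses $k\ge1$ distinct bridges, alternating between the lines.

Fix an ordered list of $k$ distinct periods. Let $x_j$ and $x_j'$ be the entry and exit coordinates of bridge $j$. Define

$$
s_0=x_1-z^*,\qquad s_j=x_{j+1}-x'_j\ \ (0<j<k),\qquad s_k=z^\circ-x'_k,\qquad w_j=x'_j-x_j .
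$$

The route has length $\sum_{j=0}^k|s_j|$. By Assumption 4, $|w_j|\le K\delta$, and the $2k$ coordinates have joint density at most $(K/\delta)^k$.

Each of the lists $(s_0,\dots,s_{k-1},w_1,\dots,w_k)$ and $(s_0,\dots,s_k,w_1,\dots,w_{k-1})$ is a volume-preserving affine function of these coordinates. An $\ell^1$ ball of radius $x$ in $\mathbb R^j$ has volume $(2x)^j/j!$. There are at most $T^k$ lists of periods.

Let $P_k(x)$ be the probability that some such route with $k$ bridges has length at most $x$, and put $A=4K^2$. Integrating in the two coordinate systems gives

$$
P_k(x)\le T^k\Big(\frac K\delta\Big)^k(2K\delta)^k\frac{(2x)^k}{k!}=\frac{(ATx)^k}{k!},\tag{3}
$$

$$
P_k(x)\le T^k\Big(\frac K\delta\Big)^k(2K\delta)^{k-1}\frac{(2x)^{k+1}}{(k+1)!}\le\frac1{\delta T}\,\frac{(ATx)^{k+1}}{(k+1)!}.\tag{4}
$$

Let $\zeta=|z^\circ-z^*|>0$. Since $\sum s_j+\sum w_j=z^\circ-z^*$, a route of length at most $\zeta/2$ needs $k\ge k_0:=\zeta/(2K\delta)$. For $\epsilon\in(0,1)$ take $x=\min\{\zeta/2,\ \epsilon k_0/(eAT)\}$. By (3) and $k!\ge(k/e)^k$,

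$$
\mathbb P[D\le x]\le\sum_{k\ge1}\epsilon^k=\frac{\epsilon}{1-\epsilon}.
$$

Thus $D$ is at least of order $1/(1+\delta T)$ in probability.

Summing (4) gives $\mathbb P[D\le x]\le e^{ATx}/(\delta T)$. If $\delta\ge T^{-1/2}$, then

$$
\mathbb P\Big[D\le\frac{\log T}{4AT}\Big]\le T^{-1/4}.
$$

If $\delta<T^{-1/2}$, the term $1/(1+\delta T)$ already dominates $(\log T)/T$. This proves the lower bound on $d$.

**Step 2: A Poisson subsample.** By passing to subsequences, it suffices to prove the upper bound when $\delta T$ is bounded and when $\delta T\to\infty$. In the first case it follows from $d\le2$. Assume the second.

The area of $B_\delta$ is $|B_\delta|=2\delta-\delta^2\ge\delta$. Put $\chi=|B_\delta|/(K\delta)\ge1/K$. The conditional law of each bridge is a mixture that gives weight $\chi$ to $\mathrm{Unif}(B_\delta)$. We can therefore generate the bridges with i.i.d. Bernoulli$(\chi)$ indicators, using the next element of an independent i.i.d. uniform sequence at each success.

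With probability tending to one, the number of successes exceeds an independent Poisson$(\chi T/2)$ variable. On that event the bridges contain a Poisson process on $B_\delta$ with intensity $T/(2K\delta)$. Split this process into four independent processes $\Pi_0,\dots,\Pi_3$, each with intensity $\beta=T/(8K\delta)$.

**Step 3: Travel to a neighborhood of $z^\circ$.** By reflection, assume $z^*<z^\circ$. Start at $u=z^*$ on line 1, and repeat the following while $u<z^\circ-\delta$.

Consider the bridges of $\Pi_0$ with one endpoint in $[u,u+\delta/2)$ on the current line and the other in $[u+\delta/2,u+\delta]$. If there are any, walk to the nearest and cross it. Otherwise walk to $u+\delta/2$.

Each search rectangle lies in $B_\delta$, and each move advances $u$ by between $\delta/2$ and $\delta$. The smaller coordinate of every point in the current rectangle lies in $[u,u+\delta/2)$. Successive rectangles are therefore disjoint. Conditional on earlier moves, the distance walked is an exponential variable with rate $\beta\delta/2$, capped at $\delta/2$. Its mean is at most $16K/T$.

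There are at most $2/\delta$ moves. This stage ends at a point of $[z^\circ-\delta,z^\circ]\cap[0,1]$, after walking an expected distance of at most $32K/(\delta T)$.

**Step 4: Arrive at $z^\circ$.** Let $I\subset[0,1]$ be an interval of length $\delta$ containing $[z^\circ-\delta,z^\circ]\cap[0,1]$. Then $I\times I\subset B_\delta$. On each line, divide $I$ into $m=\lfloor\beta\delta^2/16\rfloor$ equal bins. We have $m\asymp\delta T\to\infty$, and each bin has length $O(1/T)$. In each $\Pi_i$, the numbers of bridges joining distinct pairs of bins are independent Poisson variables with mean at least $16/m$.

Let $F_0$ consist of $L=\lceil\log m\rceil$ consecutive bins containing the endpoint of Step 3. Suppose disjoint sets $F_0,\dots,F_j$ have been built on alternating lines, with $|F_j|=2^jL\le2m^{2/3}$. At most $4m^{2/3}$ bins have been used. For large $m$, at least $m/2$ bins on the line opposite $F_j$ are unused.

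Examine the bridges of $\Pi_1$ between $F_j$ and those unused bins. None of these pairs has been examined before. Each unused bin is thus joined to $F_j$ independently, with probability at least

$$
1-e^{-16|F_j|/m}\ge8|F_j|/m .
$$

The number of joined bins has mean at least $4|F_j|$ and variance no larger than its mean. By Chebyshev's inequality, it falls below $2|F_j|$ with probability at most $1/|F_j|$. Otherwise, let $F_{j+1}$ be the first $2|F_j|$ joined bins.

Continue until the current set has more than $m^{2/3}$ bins and lies on line 1. This takes at most one step after the size first exceeds $m^{2/3}$, so the size restriction holds at every step. There are $O(\log m)$ steps, and the total failure probability is at most $2/L$.

Run the same construction from $z^\circ$ using $\Pi_2$, ending on line 0. The process $\Pi_3$ contains a bridge between the two final sets, except with probability at most $\exp(-16m^{1/3})$.

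The resulting route walks at most $L$ bin lengths at each end and at most one bin length between crossings. It crosses $O(\log T)$ bridges and walks a distance $O((\log T)/T)$.

Steps 3 and 4 together give a chain with $O(\delta^{-1}+\log T)$ links and total gap $O_p(T^{-1}(\delta^{-1}+\log T))$. This proves (1) and the upper bound on $d$.

**Step 5: Identified sets.** Every section of $B_\delta$ has length at least $\delta$. For $0<x\le1-z^*$, each period therefore has conditional probability at least $x/K$ of satisfying $z_{1t}\in[z^*,z^*+x]$. The probability that no period does so is at most $e^{-Tx/K}$.

Hence $\Delta^+$ is defined with probability tending to one, and $\Delta^+=O_p(1/T)$. It follows that $\Delta^+\log(2/\Delta^+)=O_p((\log T)/T)$. Theorem 2 now gives the claims about widths. ∎

### A.4 Proof of Theorem 4

For an empirical distribution function based on $n$ i.i.d. draws, $\mathbb P[\sup|\hat F-F|>r]\le2e^{-2nr^2}$ (Massart, 1990). Apply this in each cell, ranking missing outcomes above all real numbers. With probability at least $1-\alpha$,

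$$
\sup_y|\hat M_c(y)-M_c(y)|\le r\quad\text{and}\quad|\hat p_c-p_c|\le r\qquad\text{for all cells }c.
$$

Work on this event. For the selected chain, $\Delta_j+2r\le b_j\le\Delta_j+6r$. The model gives, for untreated cells,

$$
M_{gt}(h_t(u))=H_g(u,p_{gt}),\qquad|H_g(u,p)-H_g(u,p')|\le|p-p'|.\tag{5}
$$

*Coverage.* Put $y_j=h_{t_j}(u_q)$. We have $H_{g^*}(u_q,p^*)\ge qp^*$, and $H_{g^*}(u,p^*)\le qp^*$ for $u<u_q$. By (5),

$$
\hat M_{g^*t_1}(y_1)\ge q\hat p^*-b_0,\qquad \hat M_{g^*t_1}(y)\le q\hat p^*+b_0\quad\text{for }y<y_1 .
$$

Thus $\underline y_1\le y_1\le\bar y_1$. Equation (5) also gives

$$
|\hat M_{g_jt_{j+1}}(y_{j+1})-\hat M_{g_jt_j}(y_j)|\le\Delta_j+2r\le b_j .
$$

By monotonicity and induction, $\underline y_j\le y_j\le\bar y_j$ for every $j$, including $y_{k+1}=h_{t^*}(u_q)$. The argument used for $y_1$, applied to the target cell, places $y^{(1)}$ between $L_*(q\hat p^*-2r)$ and $R_*(q\hat p^*+2r)$. This proves coverage.

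*Length.* On any link, $\hat\Delta_j+r$ and $\Delta_j+r$ are within a factor of three of each other. The selected chain therefore has $\sum_j(\Delta_j+r)\le9d(r)$. Put $x_j=(2\Delta_j+8r)/\kappa$. Then

$$
\sum_{j=0}^kx_j\le72\,d(r)/\kappa<\kappa .
$$

Let $\bar u_0=u_q$ and $\bar u_j=h_{t_j}^{-1}(\bar y_j)\ge u_q$. We show inductively that $\bar u_{j+1}\le\bar u_j+x_j$.

Take $u\in(\bar u_j+x_j,\ u_q+\kappa]$, an interval that is nonempty by the induction hypothesis. The increments of $H_g(\cdot,p)$ are at least those of $H_g(\cdot,\underline p)$. For $j\ge1$, R3 and (5) give

$$
\begin{aligned}
\hat M_{g_jt_{j+1}}(h_{t_{j+1}}(u))
&>H_{g_j}(\bar u_j,p_{g_jt_{j+1}})+2\Delta_j+7r\\
&\ge\hat M_{g_jt_j}(\bar y_j)+\Delta_j+6r\ \ge\ \hat M_{g_jt_j}(\bar y_j)+b_j .
\end{aligned}
$$

Hence $\bar u_{j+1}\le u$, and letting $u$ decrease proves the claim. For $j=0$, the same calculation applies with $q\hat p^*$ in place of $\hat M_{g_jt_j}(\bar y_j)$, because $H_{g^*}(u_q,p^*)=qp^*$. The lower endpoints are handled symmetrically.

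The Lipschitz bound on $h_{t^*}$ now gives $\bar y_{k+1}-\underline y_{k+1}\le144\,d(r)/\kappa^2$. By R3, the bracket for $y^{(1)}$ has length at most $8r/\kappa$. Since $d(r)\ge2r$ and $\kappa\le1$, the total length is at most $150\,d(r)/\kappa^2$. ∎

### A.5 Proof of Theorem 5

*Part (a).* Here $N=2T+2$, so $r=O(\sqrt{(\log T)/n})$. Equation (1) gives

$$
d(r)=O_p\big((\log T)^{3/2}/(\delta\bar T)\big)=o_p(1).
$$

Apply Theorem 4 conditionally on the response rates.

*Part (b).* Fix any array of rates and take the benchmark outcome distribution. Condition R2 holds with $\eta=1/2$. By Theorem 2(b), the effects $0$ and $d/2$ are observationally equivalent. A uniformly valid interval covers both with probability at least $1-2\alpha$, so

$$
\mathbb P[\text{length}\ge d/2\mid\text{rates}]\ge1-2\alpha.\tag{6}
$$

When $T\le\sqrt n$, the result follows from (6) and Theorem 3.

For $T>\sqrt n$, we construct a second distribution of rates. It generates nearly the same data as the benchmark, but always has a large response distance.

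We use the following inequality of Hille, Szegő and Tamarkin (1937). There is an absolute constant $C_1\ge1$ such that every polynomial $P$ of degree at most $k$ satisfies

$$
\int_{-1}^1|P'|\le C_1k^2\int_{-1}^1|P| .
$$

Set

$$
w=\min\{\delta,n^{-1/2}\},\qquad k=\lceil4\log T\rceil,\qquad h=\frac{w}{16C_1k^2},\qquad\theta=\frac h{4\delta}.
$$

For $z_0\in[0,1]$, define the lattice

$$
\mathcal L(z_0)=\Big\{\frac{z^*+jh+\theta z_0}{1+\theta}:\ j\in\mathbb Z\Big\}.
$$

**Step 1: Designs on the lattice have only long chains.** Let $s$ be the $h$-periodic, 1-Lipschitz triangular wave satisfying $s(z)=z-z^*-jh$ whenever $|z-z^*-jh|\le h/4$. Define

$$
\psi_0(z)=\theta z,\qquad\psi_1(z)=\theta z+s(z).
$$

Both functions are 2-Lipschitz.

Suppose $z_1\in\mathcal L(z_0)$ and $|z_1-z_0|\le\delta$. For some $j$ we have $z_1-z^*-jh=\theta(z_0-z_1)$, which is at most $h/4$ in absolute value. Hence $s(z_1)=\theta(z_0-z_1)$ and $\psi_1(z_1)=\psi_0(z_0)$.

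If every bridge has this form, the value of $\psi$ along a route changes only while walking. Therefore

$$
2D\ge|\psi_1(z^*)-\psi_0(z^\circ)|=\theta\zeta,
$$

with $D$ and $\zeta$ as in Appendix A.3. Since $d=D/2$ in the benchmark,

$$
d\ge\frac{\theta\zeta}4\ge\frac{c'}{(1+\delta\sqrt n)(\log T)^2}\tag{7}
$$

for a constant $c'>0$.

**Step 2: Matching moments on the lattice.** Given $z_0$, the benchmark draws $z_1$ uniformly from an interval of length at least $\delta$. Divide this interval into equal pieces with length in $[w/2,w]$, and fix one piece $I$.

Let $P$ be a polynomial of degree at most $k$ that is nonnegative on $I\cap\mathcal L(z_0)$. The lattice cuts $I$ into subintervals of length at most $h$, each with a lattice endpoint. On each subinterval, the negative part $P^-$ is bounded by the integral of $|P'|$ over that subinterval. Thus

$$
\int_IP^-\le h\int_I|P'|\le\frac{4C_1k^2h}{w}\int_I|P|=\frac14\int_I|P|,
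$$

which implies $\int_IP\ge0$.

By Farkas' lemma, some probability distribution on $I\cap\mathcal L(z_0)$ has the same first $k$ moments as $\mathrm{Unif}(I)$. Choose the weights of least Euclidean norm, so that they are measurable in $z_0$.

Define the second design by making this replacement in every piece, independently across periods. Keep the law of $z_0$, the probabilities of the pieces, and the post-treatment rates unchanged. Inequality (7) holds almost surely under this design.

**Step 3: The two designs generate nearly the same data.** Condition on $z_0$ and the piece $I$. Let $\pi$ and $\pi'$ be the two distributions of the treated group's rate $p=(1+2z_1)/4$. Let $\bar p$ be the rate at the midpoint of $I$, and put $v=\bar p(1-\bar p)\ge3/16$. On both supports $|p-\bar p|\le w/4$, so $n(p-\bar p)^2/v\le1/3$.

Let $\Lambda_p$ be the likelihood ratio of $n$ Bernoulli$(p)$ draws relative to Bernoulli$(\bar p)$. Then

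$$
\mathbb E_{\bar p}[\Lambda_p\Lambda_{p'}]=\{1+(p-\bar p)(p'-\bar p)/v\}^n .
$$

Since the first $k$ moments agree,

$$
\mathbb E_{\bar p}\Big[\Big(\int\Lambda_p\,d(\pi-\pi')\Big)^2\Big]
=\sum_{j>k}\binom nj v^{-j}\Big(\int(p-\bar p)^j\,d(\pi-\pi')\Big)^2
\le4\sum_{j>k}\frac{3^{-j}}{j!}\le3^{-k}.
$$

The two laws of the treated group's response indicators are therefore within $3^{-k/2}\le T^{-2}$ in total variation.

The control group's data have the same conditional law under both designs. Given the response indicators, all observed outcomes are i.i.d. logistic under both. Summing over the $T$ independent pre-treatment periods, the laws of the full data are within $1/T$ in total variation.

Apply (6) and (7) under the second design, and transfer the resulting probability to the benchmark. The interval has length at least $c'/\{2(1+\delta\sqrt n)(\log T)^2\}$ with probability at least $1-2\alpha-1/T$. ∎
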